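\documentclass[10pt]{article}
\usepackage[a4paper,margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{cor}{Corollary}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\norm}[1]{\|#1\|}
\newcommand{\ceil}[1]{\lceil#1\rceil}

\title{\textbf{A short proof of the Chen--Feng--Liu--Wu bound\\ for random extensions of a primitive matrix}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Let $\lambda\ge2$ be an integer and let $\bm A$ be a primitive $k\times n$ integer matrix with entries of absolute value at most $\lambda$. Append independent uniform rows from $\{0,\ldots,\lambda-1\}^n$ until there are $m$ rows, where $k<m<n$. Chen, Feng, Liu and Wu stated an explicit lower bound on the probability that the result is primitive. We give a short elementary proof of their bound, with the same constants and the same range of parameters. One quadratic inequality handles the primes below $\lambda$, and one product of minors handles the others. The latter step replaces an intermediate estimate in the original proof, to which we give a counterexample. The argument also shows that the probability is at least $1/10$ when $\lambda\ge150n$, even for $m=n-1$.

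\medskip\noindent\textbf{Keywords:} Primitive matrix, random integer matrix, unimodular completion.
\end{abstract}

\section{Introduction}

An integer matrix $\bm A\in\Z^{k\times n}$ is \emph{primitive} if the only vectors $\bm y\in\Q^k$ with $\bm{yA}\in\Z^n$ are the integer ones. The matrix with no rows counts as primitive. We write $\norm{\bm A}$ for the largest absolute value of an entry of $\bm A$. Throughout, $\lambda\ge2$ is an integer, $\Lambda=\{0,1,\ldots,\lambda-1\}$, and $p$ denotes a prime. This note concerns the chance that a primitive matrix stays primitive when random rows from $\Lambda^n$ are added to it.

\subsection{Main results}

We give a new proof of the main theorem of Chen, Feng, Liu and Wu \cite[Theorem 1]{CFLW}.

\begin{thm}\label{thm:main}
Let $\lambda\ge2$, $k\ge0$ and $0\le s\le n-k-2$ be integers, and let $\bm A\in\Z^{k\times n}$ be primitive with $\norm{\bm A}\le\lambda$. Form $\bm B\in\Z^{(n-s-1)\times n}$ by appending to $\bm A$ independent rows distributed uniformly on $\Lambda^n$. Then $\bm B$ is primitive with probability at least
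\begin{equation}\label{eq:main}
1-4\left(\frac23\right)^{s+1}\left(1-\left(\frac23\right)^{n-k-s-1}\right)
-\frac{2(n-s)^2}{\lambda^{s+2}}\left(1-\frac1{\lambda^{n-k-s-1}}\right).
\end{equation}
\end{thm}

The condition $\lambda\ge2$ is also a standing assumption in \cite[Section 2]{CFLW}. It is needed because the new rows vanish when $\lambda=1$.

\subsection{Implications}

The case $s=3$ of Theorem \ref{thm:main} supplies the success probability of the unimodular completion algorithm in \cite{CFLW}. For $s\le2$ the expression \eqref{eq:main} is negative once $n-k$ is large, and \cite[Section 4.2]{CFLW} asks for an effective bound in that range. Our proof gives one, provided that $\lambda$ is at least a constant multiple of $n$.

\begin{cor}\label{cor:small}
Under the hypotheses of Theorem \ref{thm:main}, the matrix $\bm B$ is primitive with probability at least
\[
\frac15-\frac{3(n+\ln\lambda)}{\lambda-1}.
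\]
In particular, the probability is at least $1/10$ if $\lambda\ge150n$.
\end{cor}

\subsection{Techniques}

From \cite{CFLW}, which in turn follows Eberly, Giesbrecht and Villard \cite[Section 6]{EGV}, we keep the plan of adding one row at a time and separating the primes at $\lambda$. It rests on a standard criterion.

\begin{lem}\label{lem:local}
An integer matrix $\bm A$ is primitive exactly when its rows are linearly independent modulo every prime.
\end{lem}

\begin{proof}
If $\bm{zA}\equiv\bm0$ and $\bm z\not\equiv\bm0\pmod p$, then $\bm y=\bm z/p$ shows that $\bm A$ is not primitive. Conversely, suppose that $\bm{yA}$ is integral and the entries of $\bm y$ have least common denominator $q>1$. For any $p\mid q$, the vector $\bm z=q\bm y$ satisfies $\bm{zA}\equiv\bm0$ and $\bm z\not\equiv\bm0\pmod p$.
\end{proof}

Our treatment of both ranges of primes differs from that of \cite{CFLW}. For $p<\lambda$, that paper examines $\lambda=2,\ldots,7$ individually and uses a tail of $\zeta(2)$ for $\lambda\ge8$. We reduce to codimension two, where the inequality $(t-2)^2\ge0$ suffices.

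For $p\ge\lambda$, the difficulty is that the primes which can lower the rank depend on the random row. The union bound in \cite{CFLW} does not account for this, and its conclusion is false (Section \ref{sec:example}). We fix some entries of the new row and multiply together $\lambda+1$ minors that do not depend on the other entries. The prime divisors of this product form a list to which a union bound does apply. Counting them needs only Hadamard's inequality, and no logarithms appear.

\subsection{Related work}

For $k=0$ and fixed dimensions, the limiting probability as the sampling box grows was found by Elizalde and Woods \cite{EW}; see also Maze, Rosenthal and Wagner \cite{MRW}. Forst and Fukshansky \cite{FF} and Forst \cite{Forst} count the primitive extensions of a fixed matrix in a growing region. These results are asymptotic, whereas Theorem \ref{thm:main} is explicit and uniform in $\bm A$, $n$ and $\lambda$. The closely related problem of the gcd of two random linear combinations was studied by Cooperman \emph{et al.} \cite{CFGH} and by von zur Gathen and Shparlinski \cite{GS}.

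The ideas we use have precedents. The estimate \eqref{eq:one} for a single prime is a standard argument, often credited to Odlyzko \cite{Odl}, and it appears in \cite{CFLW,EGV}. Fixing some coordinates and counting the large prime factors of a nonzero value is the idea behind Ekedahl's sieve \cite{Eke}; see Poonen \cite[Lemma 5.1]{Poo}, and \cite[Lemma 8]{EW} for a similar step with primitive sets. Koplewitz \cite{Kop} and Nguyen and Wood \cite{NW} use the size of a determinant to limit a list of primes. Our contribution is an explicit form of these arguments, Proposition \ref{prop:large}, which is short to prove and strong enough to give \eqref{eq:main}. No result from these papers is assumed below.

\smallskip\noindent\textbf{Roadmap.} Section \ref{sec:proof} contains the proof of Theorem \ref{thm:main}. Section \ref{sec:disc}, which that proof does not need, gives the counterexample and derives Corollary \ref{cor:small}.

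\section{Proof of Theorem \ref{thm:main}}\label{sec:proof}

The theorem reduces to the following statement about one row.

\begin{lem}\label{lem:row}
Let $1\le i\le n-1$ and put $d=n-i+1\ge2$. Let $\bm M\in\Z^{(i-1)\times n}$ be primitive with $\norm{\bm M}\le\lambda$, and let $\bm x$ be uniform on $\Lambda^n$. Then $\binom{\bm M}{\bm x}$ fails to be primitive with probability at most
\[
2\left(\frac23\right)^d+2(i+1)^2\left(1-\frac1\lambda\right)\frac1{\lambda^d}.
\]
\end{lem}

Call $p$ \emph{bad} if $\bm x$ lies in the row space of $\bm M$ modulo $p$. By Lemma \ref{lem:local}, we must bound the probability that some prime is bad.

Modulo a given $p$, the matrix $\bm M$ has $i-1$ independent columns. A vector in its row space is determined by its entries in those columns. Once these entries of $\bm x$ are chosen, $p$ is therefore bad only if each of the other $d$ entries falls in a prescribed residue class. A residue class contains at most $\ceil{\lambda/p}$ elements of $\Lambda$, so
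\begin{equation}\label{eq:one}
\Pr[p\text{ is bad}]\le\ceil{\lambda/p}^d\,\lambda^{-d}.
\end{equation}

\subsection{The case of $p<\lambda$}

We sum \eqref{eq:one} over these primes, leaving some room for the remaining ones.

\begin{prop}\label{prop:small}
For all integers $\lambda,d\ge2$,
\[
\sum_{p<\lambda}\ceil{\lambda/p}^d+\left(\frac{\lambda^2}8-1\right)\le2\left(\frac{2\lambda}3\right)^d.
\]
\end{prop}

\begin{proof}
For $\lambda=2$ the left side is negative. For $\lambda\ge3$ all its terms are positive, and raising $d$ by one multiplies each of them by at most $\ceil{\lambda/2}\le2\lambda/3$. So we may assume $d=2$.

There are at most $\lambda/2$ primes below $\lambda$, and $\sum_pp^{-2}\le\frac14+\sum_{j\ge1}\frac1{4j(j+1)}=\frac12$, both because the primes other than $2$ are odd. With $t=(\lambda-1)/p$ we have $\ceil{\lambda/p}^2\le(1+t)^2\le3+\frac32t^2$, the last step being $(t-2)^2\ge0$. Hence
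\[
\sum_{p<\lambda}\ceil{\lambda/p}^2\le\frac32\lambda+\frac34(\lambda-1)^2=\frac34(\lambda^2+1).
\]
The left side in the proposition is thus less than $\frac78\lambda^2$, and the right side is $\frac89\lambda^2$.
\end{proof}

\subsection{The case of $p\ge\lambda$}

We call these primes \emph{large}.

\begin{prop}\label{prop:large}
In the setting of Lemma \ref{lem:row}, the probability that some large prime is bad is at most $i(\lambda+1)\lambda^{-d}$.
\end{prop}

\begin{proof}
Put $K=i(\lambda+1)$. We first observe:
\begin{itemize}
\item[$(*)$] A nonzero product of at most $\lambda+1$ integer determinants, each of order at most $i$ with entries in $[-\lambda,\lambda]$, has fewer than $K$ large prime divisors.
\end{itemize}
Indeed, its square is at most $(i\lambda^2)^K$ by Hadamard's inequality, whereas the square of a product of $K$ distinct large primes is at least
\[
\prod_{j=0}^{K-1}(\lambda+j)(\lambda+K-1-j)\ge(\lambda K)^K>(i\lambda^2)^K.
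\]

Permute the columns so that $\bm M=(\bm M_1\ \bm M_2)$, with $\bm M_1$ square and $D=\det\bm M_1\ne0$. Split $\bm x=(\bm u,\bm v)$ accordingly, so that $\bm v\in\Lambda^d$. Let $w$ be the number of large primes dividing $D$. Then $w<K$ by $(*)$. These primes do not depend on $\bm x$, so by \eqref{eq:one} the probability that one of them is bad is at most $w\lambda^{-d}$. It remains to show that, for each fixed $\bm u$, at most $K-w$ vectors $\bm v$ have a large bad prime $p\nmid D$.

Put $\bm c=\bm u\operatorname{adj}(\bm M_1)\bm M_2\in\Z^d$. (If $i=1$, then $D=1$ and $\bm c=\bm0$.) A large prime $p\nmid D$ is bad exactly when
\begin{equation}\label{eq:cong}
D\bm v\equiv\bm c\pmod p.
\end{equation}
For each such $p$ there is at most one solution $\bm v\in\Lambda^d$, since the elements of $\Lambda$ are distinct modulo $p$.

If $\bm c/D\in\Lambda^d$, then this one vector is the solution for all these primes, and $1\le K-w$. Otherwise choose $j$ with $c_j/D\notin\Lambda$, and let $\bm m_j$ be the $j$-th column of $\bm M_2$. The integer
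\[
N=D\prod_{t\in\Lambda}(Dt-c_j)
=\det\bm M_1\cdot\prod_{t\in\Lambda}\det\begin{pmatrix}\bm M_1&\bm m_j\\ \bm u&t\end{pmatrix}
\]
is nonzero, and it is divisible by every prime for which \eqref{eq:cong} has a solution in $\Lambda^d$. By $(*)$, fewer than $K-w$ large primes divide $N$ but not $D$. Each of them accounts for at most one $\bm v$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:row}]
By \eqref{eq:one} and Proposition \ref{prop:large},
\begin{equation}\label{eq:row}
\lambda^d\Pr[\text{some prime is bad}]\le\sum_{p<\lambda}\ceil{\lambda/p}^d+i(\lambda+1).
\end{equation}
Using first $1-1/\lambda\ge1/2$ and then $i\lambda\le2i^2+\lambda^2/8$, we get
\[
i(\lambda+1)+1\le\left(1-\frac1\lambda\right)(i\lambda+4i+2)\le2(i+1)^2\left(1-\frac1\lambda\right)+\frac{\lambda^2}8.
\]
By Proposition \ref{prop:small}, the right side of \eqref{eq:row} is therefore at most $2(2\lambda/3)^d+2(i+1)^2(1-1/\lambda)$.
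\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
If $\bm B$ is not primitive, then for some $i$ with $k+1\le i\le n-s-1$ its first $i-1$ rows form a primitive matrix and its first $i$ rows do not. For each $i$, condition on the first $i-1$ rows and apply Lemma \ref{lem:row}. Since $i+1\le n-s$, the probability that $\bm B$ is not primitive is at most
\[
2\sum_{d=s+2}^{n-k}\left(\frac23\right)^d+2(n-s)^2\sum_{d=s+2}^{n-k}\left(\frac1{\lambda^d}-\frac1{\lambda^{d+1}}\right).
\]
These two terms are exactly the two subtracted in \eqref{eq:main}.
\end{proof}

\section{Discussions}\label{sec:disc}

\subsection{The contribution of the large primes}\label{sec:example}

Eq.~(12) of \cite{CFLW} asserts the bound $i(1+\log_\lambda i)\lambda^{-d}$ for the probability that $\binom{\bm M}{\bm x}$ has full rank over $\Q$ and some large prime is bad. It is obtained by multiplying \eqref{eq:one} by the number of large primes that can be bad for a single $\bm x$. Different rows $\bm x$ have different bad primes, however, and the bound can fail.

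Take $n\ge3$, $i=2$ and $\bm M=(\lambda,-1,0,\ldots,0)$. For $\bm x=(x_1,x_2,0,\ldots,0)$, the only $2\times2$ minor that can be nonzero is $x_1+\lambda x_2$. It takes each integer value in $[0,\lambda^2)$ once. The probability in question is thus at least
\[
\#\{p:\lambda\le p<\lambda^2\}\cdot\lambda^{-n},
\]
while the asserted bound is at most $4\lambda\cdot\lambda^{-n}$. For $\lambda=100$ there are $1229-25=1204$ such primes, and $4\lambda=400$.

By the prime number theorem, the number of these primes is asymptotic to $\lambda^2/(2\ln\lambda)$. So for $i=2$, Proposition \ref{prop:large} is sharp up to a factor $O(\ln\lambda)$. Theorem \ref{thm:main} holds nonetheless because the term $i\lambda$ can be shared between its two error terms, through $i\lambda\le2i^2+\lambda^2/8$.

\subsection{The case of $s<3$}

Summing \eqref{eq:row} directly gives a bound that does not deteriorate for small $s$.

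\begin{proof}[Proof of Corollary \ref{cor:small}]
For $p<\lambda$ put $\alpha_p=(\lambda-1+p)/(p\lambda)$, so that $\ceil{\lambda/p}/\lambda\le\alpha_p<1$. Arguing as for Theorem \ref{thm:main}, with \eqref{eq:row} in place of Lemma \ref{lem:row}, we bound the probability that $\bm B$ is not primitive by
\[
\sum_{d\ge2}\Bigl(\sum_{p<\lambda}\alpha_p^d+\frac{n(\lambda+1)}{\lambda^d}\Bigr)
=\sum_{p<\lambda}\frac{(\lambda-1+p)^2}{p(p-1)\lambda(\lambda-1)}+\frac{n(\lambda+1)}{\lambda(\lambda-1)}.
\]
Since $p\le\lambda-1$, we have $(\lambda-1+p)^2\le(\lambda-1)^2+3p(\lambda-1)$. The bound is therefore at most
\[
\sum_p\frac1{p(p-1)}+\frac3{\lambda-1}\Bigl(\sum_{p<\lambda}\frac1{p-1}+\frac n2\Bigr).
\]
The expression in parentheses is at most $1+\ln\lambda+n/2\le n+\ln\lambda$. In the first sum, the primes $p\ge11$ contribute at most $\sum_{j\ge11,\ j\text{ odd}}\frac1{j(j-2)}=\frac1{18}$. That sum is thus at most $\frac12+\frac16+\frac1{20}+\frac1{42}+\frac1{18}<\frac45$, which proves the first assertion.

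If $\lambda\ge150n$, then $\lambda\ge300$, and
\[
\frac{3(n+\ln\lambda)}{\lambda-1}\le\frac3{149}+\frac{3\ln300}{299}<\frac1{10}.\qedhere
\]
\end{proof}

\end{document}
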